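# A Short Proof of the Dichotomy for Boolean Soft Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Cooper, Jeavons and Krokhin classified the complexity of all sets of soft constraints over a two-element domain, with non-negative real or infinite costs. Such a set is tractable if it has one of eight multimorphisms, and is NP-hard otherwise.

In this paper we give a short elementary proof of that theorem. We show that failure of the unary multimorphisms lets us simulate constants, failure of the binary ones then lets us simulate negation, and failure of the ternary ones then lets us encode 3-SAT. The last two steps follow from a single lemma about pairs of numbers. The proof uses neither Schaefer's theorem nor any theory of clones. It relies only on the NP-completeness of 3-SAT and on the standard algorithms for 2-SAT, linear equations and submodular minimisation. If costs are irrational, running times assume exact arithmetic on costs.

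**Keywords:** soft constraints, valued constraint satisfaction, Boolean domain, dichotomy theorem, multimorphism.

## 1 Introduction

A *crisp* constraint either permits or forbids each combination of values for its variables. A *soft* constraint charges a cost for each combination, and the task is then to minimise the total cost. Because costs may be infinite, soft constraints can describe feasibility and optimisation together. The difficulty of the resulting problem depends on which cost functions are available.

**Example 1.1** To find a smallest vertex cover of a graph, give each vertex a variable with values in $\{0,1\}$. Charge $\omega(x)=x$ at each vertex and $\rho(x,y)$ at each edge, where $\rho(0,0)=\infty$ and $\rho$ is zero elsewhere. The hardness of this problem can be seen in three steps.

- The sum $\omega(x)+\rho(y,y)$ is minimal only at $\langle 0,1\rangle$. By repeating it many times we can simulate the constants $0$ and $1$.
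- The sum $\rho(x,y)+\omega(x)+\omega(y)$ is minimal exactly when $x\neq y$. Hence we can simulate the negation $\bar x=1-x$.
- The sum $\rho(\bar x,\bar y)+\rho(\bar y,\bar z)+\rho(\bar z,\bar x)+\omega(\bar x)+\omega(\bar y)+\omega(\bar z)$ is minimal exactly when just one of $x,y,z$ equals $1$. This condition can encode 3-SAT. □

Schaefer [10] classified the complexity of crisp Boolean constraints, and similar classifications are known for MAX-SAT, MIN-ONES and MAX-ONES [6]. Cohen, Cooper, Jeavons and Krokhin [4, Theorem 7.1] unified these results on exact solvability. They showed that a set of Boolean cost functions is tractable if all its members satisfy the same one of eight inequalities, given by *multimorphisms*, and is NP-hard otherwise. Their hardness proof applies Schaefer's theorem when the costs are essentially crisp. In the other cases it passes through five gadget lemmas, which draw on a structure theorem for one of the tractable classes and on results about Boolean polymorphisms and affine relations.

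For rational costs, Creed and Živný [5] (see also [3]) simplified the hardness proof by algebraic means. Their argument rests on a Galois connection between cost functions and weighted clones, followed by a classification of Boolean weightings into nine cases. It parallels the algebraic proof of Schaefer's theorem [2]. The earlier work closest to ours is that of Fulla and Živný [7, Section 3], who address the more demanding setting of planar instances. They construct constants, disequality and the one-in-three relation in turn. To do so they examine counterexamples of least arity, and distinguish violations caused by infeasibility from those caused by finite costs.

In this paper we show that the three steps of Example 1.1 can be carried out directly whenever the eight multimorphisms fail. The main observation is that the three binary and the three ternary multimorphisms have the same shape. After a substitution, their failures say that $p>0$, that $q>0$, and that $p+q>0$, where $p$ and $q$ are two additive quantities attached to a cost function. One short argument (Lemma 7.3) combines three such failures into a function for which $p$ and $q$ are both positive. In arity two this function yields negation, and in arity three it yields NP-hardness. No Galois connection, structure theorem or induction is needed for hardness, and Schaefer's theorem comes out as a special case.

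We have not found this common treatment of the two arities elsewhere, but several of its ingredients are known. Substituting arguments according to the columns of a counterexample is standard for crisp constraints [1, 6, 10], and is Construction 7.6 of [4] in the binary valued case. The idea of balancing a function against a rational multiple of a unary function comes from Lemma 7.8 of [4]. Summing over cyclic shifts is used, for weightings, in [12]. Enforcing the minimisers of a function by a large weight is also standard (see [7, Theorem 7]). The algorithms of Section 6 are essentially those of [4], except that a brief reduction to submodular minimisation replaces the structure theorem.

## 2 Definitions

Throughout, $D=\{0,1\}$, and $\overline{\mathbb R}_+$ denotes the non-negative reals together with $\infty$. The $j$th entry of a tuple $t$ is $t[j]$. Operations on $D$, and the order on $D$, are applied to tuples co-ordinatewise. We write $0^k$ and $1^k$ for the constant $k$-tuples, and $e_i$ for the $k$-tuple whose only $1$ is in position $i$.

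**Definition 2.1** A **cost function** is a mapping $\phi:D^m\to\overline{\mathbb R}_+$, and a **language** is a set of cost functions. A tuple is **feasible** for $\phi$ if its cost is finite. The set of feasible tuples is denoted $\mathrm{Feas}(\phi)$, and the set of tuples of least cost is denoted $\mathrm{Opt}(\phi)$.

**Definition 2.2** An instance of $\mathrm{VCSP}(\Gamma)$ is a finite sum $\Phi(x_1,\dots,x_n)$ of **terms** $\phi(a_1,\dots,a_m)$, where $\phi\in\Gamma$ and each argument $a_j$ is one of the variables. Terms and arguments may be repeated. A **solution** is an assignment in $D^n$ which minimises $\Phi$. In the **decision problem** we are also given a threshold $\theta$, and must decide whether $\Phi$ takes a value less than $\theta$.

As in [4], $\Gamma$ is called **tractable** if $\mathrm{VCSP}(\Gamma')$ can be solved in polynomial time for every finite $\Gamma'\subseteq\Gamma$. It is called **NP-hard** if the decision problem is NP-complete for some finite $\Gamma'\subseteq\Gamma$.

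Real costs require a convention about arithmetic. We count an exact addition, subtraction or comparison of costs as one step. For rational costs, all our algorithms and reductions are polynomial in the usual bit model as well.

We use the following published results.

- 3-SAT is NP-complete, while 2-SAT [8] and systems of linear equations over $\mathrm{GF}(2)$ can be solved in polynomial time.
- A function $h:D^n\to\mathbb R$ is **submodular** if $h(s\wedge t)+h(s\vee t)\le h(s)+h(t)$ for all $s,t$. A minimiser of such a function can be found using a number of evaluations, additions, subtractions and comparisons which is polynomial in $n$ [9].

## 3 Expressibility

Our constructions are plain sums, with no minimisation over hidden variables. They differ only in the arguments that they allow.

**Definition 3.1** An **argument of level 1** is a variable. An **argument of level 2** is a variable or a constant from $D$. An **argument of level 3** is a variable, a constant or a negated variable.

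The set of finite sums of terms $\phi(a_1,\dots,a_m)$, with $\phi\in\Gamma$ and arguments of level $k$, is denoted $\Gamma_k$. The decision problem for such sums is denoted $\mathrm{VCSP}_k(\Gamma)$.

Thus $\mathrm{VCSP}_1(\Gamma)$ is the original decision problem. Each $\Gamma_k$ is closed under addition, and under substituting arguments of level $k$ for variables.

**Lemma 3.2** *Let $\Gamma$ be finite, and fix $g\in\Gamma_k$ with a finite minimum. Extend $\mathrm{VCSP}_k(\Gamma)$ by allowing side conditions $\sigma\in\mathrm{Opt}(g)$, where $\sigma$ is a tuple of arguments of level $k$. The extended problem reduces to $\mathrm{VCSP}_k(\Gamma)$ in polynomial time.*

**Proof:** Let $\mu=\min g$. Choose positive integers $K$ and $L$ such that every other value of $g$ is at least $\mu+1/K$, and every finite cost in $\Gamma$ is at most $L$.

Consider a sum $\Phi$ with $c$ terms, a threshold $\theta$, and side conditions on $\sigma_1,\dots,\sigma_r$. Every finite value of $\Phi$ is less than $T=cL+1$, so we may assume that $\theta\le T$. The function
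$$\Phi+KT\sum_{i=1}^r\bigl(g(\sigma_i)-\mu\bigr)$$
equals $\Phi$ where all the side conditions hold, and is at least $T$ elsewhere. Hence the sum $\Phi+KT\sum_i g(\sigma_i)$, with threshold $\theta+KTr\mu$, is an equivalent instance of $\mathrm{VCSP}_k(\Gamma)$. It has polynomially many terms. □

## 4 Multimorphisms

**Definition 4.1** ([4]) A list $\langle F_1,\dots,F_k\rangle$ of operations $D^k\to D$ is a **multimorphism** of an $m$-ary cost function $\phi$ if, for all $t_1,\dots,t_k\in D^m$,
$$\sum_{i=1}^k\phi\bigl(F_i(t_1,\dots,t_k)\bigr)\le\sum_{i=1}^k\phi(t_i).\tag{1}$$
A language has a multimorphism if each of its members does.

If $\phi$ has this multimorphism, then $\mathrm{Feas}(\phi)$ is closed under each $F_i$. If some tuples $t_1,\dots,t_k$ violate (1), then they are all feasible.

We need the constant unary operations $\mathbf 0$ and $\mathbf 1$, the binary operations $\mathrm{Min}$ (or $\wedge$) and $\mathrm{Max}$ (or $\vee$), and two ternary operations. The operation $\mathrm{Mjrty}$ returns the value occurring at least twice among its arguments, and $\mathrm{Mnrty}$ returns their sum modulo $2$. Set
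$$A_2=\mathrm{Min},\qquad B_2=\mathrm{Max},\qquad A_3=\mathrm{Mjrty},\qquad B_3=\mathrm{Mnrty}.$$
The next lemma moves any inequality involving $A_k$ and $B_k$ to a standard position.

**Lemma 4.2** *Let $k\in\{2,3\}$, let $\phi\in\Gamma$ have arity $m$, and let $t_1,\dots,t_k\in D^m$. There is a $k$-ary $f\in\Gamma_k$ such that $f(e_i)=\phi(t_i)$ for each $i$, and*
$$f(0^k)=\phi\bigl(A_k(t_1,\dots,t_k)\bigr),\qquad f(1^k)=\phi\bigl(B_k(t_1,\dots,t_k)\bigr).$$

**Proof:** Set $f(x_1,\dots,x_k)=\phi(a_1,\dots,a_m)$, where $a_j$ is determined by the column $c=\langle t_1[j],\dots,t_k[j]\rangle$ as follows.

| column $c$ | argument $a_j$ | $A_k(c)$ | $B_k(c)$ |
|---|---|---|---|
| $\langle d,\dots,d\rangle$ | $d$ | $d$ | $d$ |
| $e_l$ | $x_l$ | $0$ | $1$ |
| $\overline{e_l}$ (used only when $k=3$) | $\overline{x_l}$ | $1$ | $0$ |

The first two rows cover all four columns when $k=2$, and the three rows cover all eight when $k=3$. In every row, $a_j$ takes the value $c[i]=t_i[j]$ at $e_i$, the value $A_k(c)$ at $0^k$, and the value $B_k(c)$ at $1^k$. □

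## 5 A Family of NP-hard Problems

The second and third sums in Example 1.1 share the following property.

**Definition 5.1** For $k\in\{2,3\}$, a $k$-ary cost function $g$ is a **separator** if it is invariant under cyclic shifts of its arguments, and $g(e_1)$ is less than both $g(0^k)$ and $g(1^k)$.

**Proposition 5.2** *Let $\Gamma$ be a finite language.*

1. *If $\Gamma_2$ contains a binary separator, then $\mathrm{VCSP}_3(\Gamma)$ reduces to $\mathrm{VCSP}_2(\Gamma)$ in polynomial time.*
2. *If $\Gamma_3$ contains a ternary separator, then 3-SAT reduces to $\mathrm{VCSP}_3(\Gamma)$ in polynomial time.*

**Proof:** Let $g$ be the separator. Its minimum is finite, and is not attained at a constant tuple.

1. Here $\mathrm{Opt}(g)=\{\langle0,1\rangle,\langle1,0\rangle\}$. Replace each negated variable $\bar x$ by a new variable $x'$, impose $\langle x,x'\rangle\in\mathrm{Opt}(g)$, and apply Lemma 3.2.

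2. By cyclic invariance, $R=\mathrm{Opt}(g)$ consists of all triples with exactly one $1$, or all triples with exactly two, or both of these sets. Negating the three arguments of $g$ turns the second case into the first. In the other two cases we use the familiar encodings of a clause $a\vee b\vee c$, with new variables for each clause.

   In the first case, impose
   $$R(\bar a,u,u'),\qquad R(u,b,v),\qquad R(\bar c,v,v').$$
   The outer conditions can be met exactly when $u\le a$ and $v\le c$. Hence all three can be met exactly when the clause is true.

   In the third case $R$ says that its arguments are not all equal, and we impose
   $$R(a,b,u),\qquad R(\bar u,c,0).$$
   If $a\vee b$ holds, then $u=0$ meets both conditions. Otherwise the first forces $u=1$, and the second then says that $c=1$.

   Now apply Lemma 3.2 to these side conditions, with the empty sum and threshold $1$. □

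## 6 Multimorphisms and Tractable Languages

In this section $\Gamma$ is finite and $\Phi$ is an instance of $\mathrm{VCSP}(\Gamma)$ with $n$ variables. A multimorphism of $\Gamma$ is a multimorphism of each term, viewed as a function on $D^n$, and hence of $\Phi$. Whenever we discover that $\Phi$ has no feasible assignment, we return an arbitrary one.

### 6.1 Constant multimorphisms

**Proposition 6.1** *If $\Gamma$ has the multimorphism $\langle\mathbf 0\rangle$ or $\langle\mathbf 1\rangle$, then it is tractable.*

**Proof:** By (1), the corresponding constant assignment is a solution. □

### 6.2 Multimorphisms built from Min and Max

**Lemma 6.2** *Suppose that $\mathrm{Feas}(\phi)$ is closed under $\mathrm{Min}$ for each $\phi\in\Gamma$. Given $a\in D^n$, we can in polynomial time find the least feasible assignment $a^+\ge a$, or show that no feasible assignment lies above $a$.*

**Proof:** Start with $s=a$. While some term is infinite at $s$, replace $s$ by the least $t\ge s$ at which that term is finite. If the term is infinite at every $t\ge s$, report failure. Otherwise the least $t$ exists by closure under $\mathrm{Min}$, and is found by inspecting the boundedly many variables of the term. Every feasible assignment above $a$ remains above $s$, and $s$ can increase at most $n$ times. □

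**Proposition 6.3** *If $\Gamma$ has the multimorphism $\langle\mathrm{Min},\mathrm{Min}\rangle$, $\langle\mathrm{Max},\mathrm{Max}\rangle$ or $\langle\mathrm{Min},\mathrm{Max}\rangle$, then it is tractable.*

**Proof:** In the first case, compute the least feasible assignment $s$ by Lemma 6.2. For any feasible $t$, inequality (1) gives $2\Phi(s)\le\Phi(s)+\Phi(t)$, so $s$ is a solution. The second case follows by exchanging $0$ and $1$.

In the third case we remove the infinite costs by a standard device (compare [11]). Compute the greatest feasible assignment $w$, using Lemma 6.2 with $0$ and $1$ exchanged. Then $a^+$ exists for every $a\le w$. Let $T$ bound the finite values of $\Phi$, as in Lemma 3.2, and let $|s|$ be the number of ones in $s$.

On feasible assignments, $\Psi(s)=\Phi(s)+T|s|$ is non-decreasing and satisfies the submodular inequality. For $a,b\le w$, the assignments $a^+\wedge b^+$ and $a^+\vee b^+$ are feasible, and lie above $a\wedge b$ and $a\vee b$ respectively. Hence
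$$\Psi\bigl((a\wedge b)^+\bigr)+\Psi\bigl((a\vee b)^+\bigr)\le\Psi(a^+\wedge b^+)+\Psi(a^+\vee b^+)\le\Psi(a^+)+\Psi(b^+).$$
So $h(a)=\Psi(a^+)-T|a|$ is a real-valued submodular function on the cube $\{a\mid a\le w\}$, and can be minimised in polynomial time. We have $h(a)\ge\Phi(a^+)$, with equality for feasible $a$. Therefore, if $a$ minimises $h$, then $a^+$ is a solution. □

### 6.3 Multimorphisms built from Mjrty and Mnrty

We include the short proofs of two classical facts [6, 10].

**Lemma 6.4** *A relation $R\subseteq D^m$ closed under $\mathrm{Mjrty}$ is the conjunction of its projections onto at most two co-ordinates. A relation closed under $\mathrm{Mnrty}$ is defined by linear equations over $\mathrm{GF}(2)$.*

**Proof:** Both claims are clear if $R$ is empty. For the first, suppose that on each set of at most two co-ordinates, $t$ agrees with some member of $R$. The same then holds on every larger set $I$, by induction on $|I|$: omit each of three elements of $I$ in turn, and apply $\mathrm{Mjrty}$ to the three members of $R$ obtained. Hence $t\in R$.

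For the second, take $r\in R$. The set $R+r$ contains zero and is closed under addition, so $R$ is a coset of a subspace. □

**Proposition 6.5** *If $\Gamma$ has the multimorphism $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mjrty}\rangle$, $\langle\mathrm{Mnrty},\mathrm{Mnrty},\mathrm{Mnrty}\rangle$ or $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$, then it is tractable.*

**Proof:** In the first two cases, let $s$ and $t$ be feasible. Applying (1) to $s,s,t$ and to $t,t,s$ gives $\Phi(s)=\Phi(t)$, so every feasible assignment is a solution. By Lemma 6.4, finding one is an instance of 2-SAT in the first case, and a linear system in the second.

In the third case each $\mathrm{Feas}(\phi)$ is closed under both operations, and so are its projections. By Lemma 6.4, feasibility is described by linear equations with at most two variables each. If these are consistent, elimination expresses every variable as a constant, a free variable or a negated free variable.

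Substituting these expressions into $\Phi$ gives a finite-valued function $\Psi$ of the free variables. Both operations fix constant triples and commute with negation, so $\Psi$ has the same multimorphism. Applying (1) to $s$, $t$ and $s\wedge t$ gives
$$2\Psi(s\wedge t)+\Psi(s\vee t)\le\Psi(s)+\Psi(t)+\Psi(s\wedge t).$$
Hence $\Psi$ is submodular, and can be minimised in polynomial time. □

## 7 The Boolean Dichotomy

We can now prove the theorem of Cohen, Cooper, Jeavons and Krokhin.

**Theorem 7.1** ([4]) *A language $\Gamma$ over $\{0,1\}$ with costs in $\overline{\mathbb R}_+$ is tractable if it has at least one of the eight multimorphisms below, and is NP-hard if it has none of them.*

1. *Unary:* $\langle\mathbf 0\rangle$, $\langle\mathbf 1\rangle$.
2. *Binary:* $\langle\mathrm{Min},\mathrm{Min}\rangle$, $\langle\mathrm{Max},\mathrm{Max}\rangle$, $\langle\mathrm{Min},\mathrm{Max}\rangle$.
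3. *Ternary:* $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mjrty}\rangle$, $\langle\mathrm{Mnrty},\mathrm{Mnrty},\mathrm{Mnrty}\rangle$, $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$.

Tractability follows by applying Propositions 6.1, 6.3 and 6.5 to the finite subsets of $\Gamma$. For hardness we need two lemmas, the first of which supplies the constants.

**Lemma 7.2** *If a finite language $\Gamma$ has neither $\langle\mathbf 0\rangle$ nor $\langle\mathbf 1\rangle$ as a multimorphism, then $\mathrm{VCSP}_2(\Gamma)$ reduces to $\mathrm{VCSP}_1(\Gamma)$ in polynomial time.*

**Proof:** For an $m$-ary function $\phi$ and $t\in D^m$, write $\phi^t(z_0,z_1)=\phi(z_{t[1]},\dots,z_{t[m]})$. Then $\phi^t(0,1)=\phi(t)$, $\phi^t(1,0)=\phi(\bar t)$ and $\phi^t(d,d)=\phi(d,\dots,d)$.

Choose $\phi,\psi\in\Gamma$ which lack $\langle\mathbf 0\rangle$ and $\langle\mathbf 1\rangle$ respectively, and take $s\in\mathrm{Opt}(\phi)$ and $t\in\mathrm{Opt}(\psi)$. The sum $g=\phi^s+\psi^t\in\Gamma_1$ has a finite minimum, which is attained at $\langle0,1\rangle$ but not at $\langle0,0\rangle$ or $\langle1,1\rangle$.

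Given a sum in $\Gamma_2$, replace the constants $0$ and $1$ by new variables $z_0$ and $z_1$. By Lemma 3.2, it suffices to find a side condition on $\langle z_0,z_1\rangle$ which restores the original minimum.

If $\chi(u)=\chi(\bar u)$ for all $\chi\in\Gamma$ and all $u$, then negating a whole assignment preserves its cost. In this case $\langle z_0,z_1\rangle\in\mathrm{Opt}(g)$ is such a condition. Otherwise, choose $\chi$ and $u$ with $\chi(u)<\chi(\bar u)$. For a large enough integer $N$ we have $\mathrm{Opt}(Ng+\chi^u)=\{\langle0,1\rangle\}$, and we use this set instead. □

The second lemma deals with the remaining six multimorphisms together.

**Lemma 7.3** *Let $k\in\{2,3\}$. If $\Gamma$ has none of the three $k$-ary multimorphisms in Theorem 7.1, then $\Gamma_k$ contains a $k$-ary separator.*

**Proof:** Consider the $k$-ary functions $f\in\Gamma_k$ which are finite at $e_1,\dots,e_k$. Let $\alpha(f)$ be the average of these $k$ values, and define the *profile* of $f$ to be the pair $\langle p,q\rangle$, where
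$$p=(k-1)\bigl(f(0^k)-\alpha(f)\bigr),\qquad q=f(1^k)-\alpha(f).$$
Both entries lie in $\mathbb R\cup\{\infty\}$. It suffices to find an $f$ for which both are positive. The sum $g$ of the $k$ cyclic shifts of $f$ is then a separator, because $g(e_1)=k\alpha(f)$, $g(0^k)=kf(0^k)$ and $g(1^k)=kf(1^k)$.

The set $S$ of all profiles is closed under addition. It has two further properties.

**(a)** *$S$ contains a pair with $p>0$, a pair with $q>0$, and a pair with $p+q>0$.*

The three multimorphisms are $\langle A_k,\dots,A_k\rangle$, $\langle B_k,\dots,B_k\rangle$ and $\langle A_k,\dots,A_k,B_k\rangle$. Applying Lemma 4.2 to a violation of each, we obtain functions which satisfy, respectively,
$$kf(0^k)>k\alpha(f),\qquad kf(1^k)>k\alpha(f),\qquad (k-1)f(0^k)+f(1^k)>k\alpha(f).$$
These are the three required inequalities.

**(b)** *If $S$ contains a pair with $p\le0<q<\infty$, then it contains $\langle-\lambda,\lambda\rangle$ for some real $\lambda>0$. The same holds with the two co-ordinates exchanged.*

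If $f$ has a finite profile, then the $k$-ary function $\langle x_1,\dots,x_k\rangle\mapsto f(x_1,\dots,x_1)$ has profile $\langle-\lambda,\lambda\rangle$, where
$$\lambda=\frac{k-1}{k}\bigl(f(1^k)-f(0^k)\bigr).$$
If $p\le0<q$, then $f(0^k)\le\alpha(f)<f(1^k)$, so $\lambda>0$. Likewise $\lambda<0$ if $q\le0<p$. This proves (b).

Now suppose that no pair in $S$ has both entries positive. By (a), choose $\langle p,q\rangle\in S$ with $p+q>0$. Properties (a) and (b) are symmetric in the two co-ordinates, so we may assume that $q\le0<p$. By (a) again, choose $\langle p',q'\rangle\in S$ with $q'>0$, and hence $p'\le0$.

If $q'=\infty$, then $M\langle p,q\rangle+\langle p',q'\rangle$ has both entries positive for a large enough integer $M$. Otherwise (b) gives $\langle-\lambda,\lambda\rangle\in S$ with $\lambda>0$. Since $0\le-q<p$, there are positive integers $M,N$ with
$$-q<\frac NM\lambda<p,$$
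and then $M\langle p,q\rangle+N\langle-\lambda,\lambda\rangle$ has both entries positive. In both cases the new pair belongs to $S$, which is a contradiction. □

To complete the proof of Theorem 7.1, let $\Gamma$ have none of the eight multimorphisms. By keeping one violating function for each of them, we may assume that $\Gamma$ is finite. Lemma 7.3 supplies both separators needed in Proposition 5.2. Together with Lemma 7.2, this gives polynomial-time reductions
$$\text{3-SAT}\ \le\ \mathrm{VCSP}_3(\Gamma)\ \le\ \mathrm{VCSP}_2(\Gamma)\ \le\ \mathrm{VCSP}_1(\Gamma).$$
The last problem lies in NP, since an assignment serves as a certificate. Hence $\Gamma$ is NP-hard. □

**Example 7.4 [Schaefer's theorem]** Suppose that every cost is $0$ or $\infty$. A list of operations is then a multimorphism exactly when each feasible set is closed under each of the operations. So Theorem 7.1 becomes Schaefer's classification [10] by the six operations $\mathbf 0$, $\mathbf 1$, $\mathrm{Min}$, $\mathrm{Max}$, $\mathrm{Mjrty}$ and $\mathrm{Mnrty}$. In this case every entry of a profile is $0$ or $\infty$, so each separator is obtained simply by adding two functions from Lemma 4.2 and summing over cyclic shifts. □

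## 8 Conclusions and Future Work

We have proved the dichotomy for Boolean soft constraints by grouping the eight multimorphisms according to their arity. The failure of each group gives one link in a chain of three reductions. The mixed multimorphisms $\langle\mathrm{Min},\mathrm{Max}\rangle$ and $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$ play the same role in this chain: their failure ensures that the interval from $-q$ to $p$ in Lemma 7.3 is non-empty.

The argument depends on the size of the domain, most visibly in Lemma 4.2, where constants, variables and negated variables account for every column. It would be interesting to know whether profiles with more entries can shorten the known classifications over larger domains. Our substitutions also need not preserve planarity, so it remains to be seen whether Lemma 7.3 can be adapted to the setting of [7].
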